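\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Notation}{Notation}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\diag}{diag}

\title{On the identification of minimal LPV state-space representations in innovation form: sharp continuity and minimax rates for i.i.d.\ scheduling}
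\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the minimal innovation form of a stochastic LPV system can be recovered when no margin of stable invertibility is assumed. We consider autonomous systems of dimension $n\ge2$ with affine dependence on a bounded i.i.d.\ scheduling process. The systems are uniformly stable, with bounded matrices and uniformly nondegenerate noise feedthrough. We show that the innovation form is H\"older continuous, with exponent $2^{-n}$ in the output covariances and $2^{1-n}$ in the system matrices. For contractive and uniformly minimal systems, it can be identified from $N$ samples with error $N^{-1/2^{n}}$, up to a logarithm, if the noise is Gaussian, and with error $N^{-1/2^{n+1}}$ if the noise has bounded fourth moments. All four exponents are optimal if the scheduling has at least two components and the bound defining the model class is large enough.
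\end{abstract}

\section{Introduction}
\emph{Linear Parameter-Varying} (LPV) state-space models are commonly identified in innovation form, in particular by subspace methods \cite{Wingerden,CoxToth}. This is meaningful only if the data determine that form. Building on \cite{PV}, Rouphael, Petreczky and Belkoura \cite{RPB} showed that a minimal representation in innovation form exists and is unique up to a constant change of basis. They argued that identification is therefore well-posed on this class. They also gave an algebraic sufficient condition for being in innovation form, called \emph{stable invertibility}.

Besides existence and uniqueness, well-posedness requires continuous dependence on the data. It is this third property which decides how much can be learned from a finite sample. To our knowledge, it has not been quantified for LPV innovation forms.

\paragraph*{Contribution}
We study the autonomous systems of \cite{RPB}, of dimension $n\ge 2$, with bounded i.i.d.\ scheduling and i.i.d.\ noise. We assume uniform bounds on stability, on the matrices and on the nondegeneracy of the noise feedthrough. Nothing is assumed about the inverse system.
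\begin{enumerate}
\item \emph{The innovation form is uniformly H\"older continuous.} The exponent is $2^{-n}$ with respect to the output covariances and $2^{1-n}$ with respect to the system matrices.
\item \emph{The minimax rates of identification are determined} for contractive, uniformly minimal systems. To reach accuracy $\varepsilon$ with Gaussian noise, the number of samples which is necessary and sufficient is of order $\varepsilon^{-2^n}$, up to logarithms. With bounded fourth moments it is of order $\varepsilon^{-2^{n+1}}$.
\end{enumerate}
The lower bounds, which also show that the H\"older exponents are optimal, need two scheduling components and a large enough model class. One output and two switching modes suffice. The bounds apply to every algorithm, and they remain valid when the true innovation form is known to be minimal and stably invertible. They also hold for the excess error of a learned linear predictor.

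\paragraph*{Motivation for not assuming an invertibility margin}
Stability and minimality are properties of the physical model. The innovation gain is a derived object: it depends on the noise covariances and on the distribution of the scheduling through a Riccati equation. A stability margin for the inverse of the innovation form is therefore hard to know in advance. Experience with time-invariant models suggests that it might not be needed. For instance, the coefficient of a Gaussian MA(1) model is estimated even faster at the boundary of invertibility than inside it \cite{DD}. Our results show that LPV identification remains uniformly consistent without such a margin, but that the rate deteriorates drastically with $n$.

\paragraph*{Related work}
Consistent algorithms for LPV and switched innovation forms were given in \cite{Mejari,RMPB}. The bound $O(N^{-1/2})$ of \cite{Racz} concerns the input-output part of a switched system, not its innovation gain. For time-invariant systems, \cite{TP1} obtains the rate $N^{-1/2}$, up to logarithms, for the Kalman gain when the predictor is stable. In \cite{TP2} the sample complexity is shown to be exponential in $n$ for poorly excited systems. Here it is the \emph{exponent} of $1/\varepsilon$ which is exponential in $n$. We use the innovation process of \cite{PV,RPB}. The Kalman filter conditional on the scheduling \cite{CoxNoise} is a different object, which serves as a tool in one proof.

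Our second-order setting can also be phrased in terms of noncommutative functions. In that language, the non-strict stability of the inverse of an innovation form, which we reprove, is known for scalar outputs from \cite{JMS}. For a fixed cyclic polynomial with $k$ irreducible factors, \cite{AAJS} bounds the error of approximate inverses of degree $L$ by $O(L^{-3^{1-k}})$. Repeated square roots are a familiar mechanism in decomposable critical branching processes \cite{FN}, positive polynomial equations \cite{EKL} and error bounds for linear matrix inequalities \cite{Sturm}. We need an estimate which is uniform over a class of systems with no common triangular structure; this is Lemma~\ref{lem:core}. We also borrow the passage from second to first differences \cite{Zygmund}, the sequential coupling behind Talagrand's inequality \cite{Talagrand}, and minimum distance selection \cite{DL}.

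\paragraph*{Outline of the paper}
Section~\ref{sect:prelim} fixes notation. Section~\ref{sect:innov} reviews the innovation form and defines the model classes. The main results are stated in Section~\ref{sect:main}, and the extremal systems are described in Section~\ref{sect:examp}. Proofs are collected in the Appendix.

\section{Preliminaries}
\label{sect:prelim}
We write $\|\cdot\|$ for the Euclidean, Frobenius or $\ell^2$ norm, $\|\cdot\|_2$ for the operator norm, and $\rho$ for the spectral radius. Symmetric matrices are ordered by positive semidefiniteness, and $\langle X,Y\rangle=\tr X^TY$. Total variation distance is denoted by $\TV$.

\subsection{Scheduling process}
\begin{Assumption}
\label{ass}
The scheduling process $\mu(t)\in\mathbb{R}^{n_\mu}$, $t\in\mathbb{Z}$, is i.i.d.\ and bounded, $E[\mu(t)\mu(t)^T]=I$, and some linear combination of its components equals $1$.
\end{Assumption}
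This assumption is in force throughout. After rescaling the components, it covers the two examples of admissible scheduling given in \cite{RPB}. The first is white noise, here bounded, with $\mu_1=1$. The second is i.i.d.\ switching, where $\mu_i$ is the normalized indicator of mode $i$.

\begin{Notation}[Words]
Let $\Sigma=\{1,\dots,n_\mu\}$. The set of words over $\Sigma$ is $\Sigma^*$, the empty word is $\epsilon$, and $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. For $w=\sigma_1\cdots\sigma_k$, square matrices $A_i$ and a process $r$, put $|w|=k$ and
\[
A_w=A_{\sigma_k}\cdots A_{\sigma_1},\qquad
z^r_w(t)=r(t-k)\,\mu_{\sigma_1}(t-k)\cdots\mu_{\sigma_k}(t-1).
\]
In particular, $A_\epsilon=I$ and $z_\epsilon^r=r$.
\end{Notation}

\subsection{Stationary LPV-SSA representations}
Following \cite{RPB}, we use the name \emph{asLPV-SSA} for an autonomous stationary system
\begin{equation}
\label{eq:sys}
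\cS:\qquad x(t+1)=\sum_{i\in\Sigma}\big(A_ix(t)+K_iv(t)\big)\mu_i(t),\qquad y(t)=Cx(t)+Fv(t),
\end{equation}
with $x(t)\in\mathbb{R}^n$, $y(t)\in\mathbb{R}^{n_y}$ and $\rho(\sum_iA_i\otimes A_i)<1$. In this paper the noise $v$ is i.i.d.\ and independent of $\mu$, with mean zero and covariance $I$. Its dimension is arbitrary. We denote by $B$ the matrix obtained by stacking $K_1,\dots,K_{n_\mu},F$.

The state covariance solves $P=\sum_i(A_iPA_i^T+K_iK_i^T)$. The \emph{output covariances} $\Lambda_w=E[y(t)z_w^y(t)^T]$ are
\begin{equation}
\label{eq:cov}
\Lambda_\epsilon=CPC^T+FF^T,\qquad \Lambda_{iw}=CA_wG_i,\qquad G_i=A_iPC^T+K_iF^T .
\end{equation}
The \emph{Hankel matrix} $\mathcal H$ has the block $\Lambda_{wu}$ in position $(u,w)$, for $|u|<n$ and $1\le|w|\le n$.

\section{Innovation form and the identification problem}
\label{sect:innov}
\subsection{Innovation form}
Assume $FF^T>0$. Let $\hat x(t)$ be the componentwise orthogonal projection of $x(t)$ on the closed span of the components of $z_w^y(t)$, $w\in\Sigma^+$. Let $\hat P$ be its covariance and $D=P-\hat P$ the error covariance. The \emph{innovation process} is $e=y-C\hat x$, and its covariance is denoted by $R$. Then (see \cite{PV,RPB}, or the proof of Lemma~\ref{lem:ric})
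\begin{equation}
\label{eq:innov}
\begin{gathered}
\hat x(t+1)=\sum_i\big(A_i\hat x(t)+\hat K_ie(t)\big)\mu_i(t),\qquad y(t)=C\hat x(t)+e(t),\\
R=CDC^T+FF^T,\qquad \hat K_i=(A_iDC^T+K_iF^T)R^{-1}.
\end{gathered}
\end{equation}
This is the \emph{innovation form} of $\cS$. Put
\[
\bar A_i=A_i-\hat K_iC,\qquad \Phi(X)=\sum_i\bar A_iX\bar A_i^T .
\]
The innovation form is \emph{stably invertible} if $\rho(\Phi)<1$.

The sub-Markov parameters $M_{iw}=CA_w\hat K_i$ depend only on the output covariances. They determine the minimal innovation form up to isomorphism \cite[Theorems 1 and 4]{RPB}. Hence minimal innovation forms can be compared, without choosing a basis, by
\[
d(\cS,\cS')=\|R-R'\|+\Big(\sum_{w\in\Sigma^+}\|M_w-M'_w\|^2\Big)^{1/2}.
\]

\subsection{Model classes}
Fix $n\ge2$, $n_y\ge1$, $a\in(0,1)$ and $\kappa\ge1$, and put
\[
\beta=2^{-n}.
\]
\begin{Definition}[Model classes]
The class $\cC=\cC(a,\kappa)$ consists of the systems \eqref{eq:sys} with
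\[
\sum_iA_iA_i^T\le a^2I,\qquad \|B\|\le\kappa,\qquad\|C\|\le\kappa,\qquad FF^T\ge\kappa^{-1}I.
\]
The class $\cP\subseteq\cC$ consists of the systems for which, in addition,
\begin{enumerate}
\item (contractivity) $\|\sum_iA_i\mu_i(t)\|_2\le a$ almost surely;
\item (uniform minimality) the $n$th singular value of $\mathcal H$ is at least $\kappa^{-1}$;
\item (fourth moments) $E\|Bv(t)\|^4\le3\kappa^4$.
\end{enumerate}
The class $\cG\subseteq\cP$ consists of the systems with Gaussian $v$.
\end{Definition}
Every asLPV-SSA with $FF^T>0$ belongs to some $\cC(a,\kappa)$ after a change of basis. On $\cC$, the quantities $P$, $R$, $R^{-1}$, $\hat K_i$ and $d$ are bounded. The constants $c,c_1,\dots$ and those implied by $O(\cdot)$, $\lesssim$, $\asymp$ are positive, and depend only on $n,n_y,a,\kappa$ and the law of $\mu(t)$.

An \emph{estimator} $\hat\cS$ is a possibly randomized function of $\{y(t),\mu(t)\}_{t=1}^N$ which returns estimates of $R$ and $(M_w)$. The \emph{minimax error} on a class $\mathcal K$ is
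\[
\mathcal E_N(\mathcal K)=\inf_{\hat\cS}\ \sup_{\cS\in\mathcal K}E\big[d(\hat\cS,\cS)\big].
\]

\begin{Remark}[Challenges]
The linearization of the Riccati equation for $D$ is $\mathrm{id}-\Phi$. This operator need not be invertible on $\cC$, so the implicit function theorem gives no uniform estimate. Triangularizing the matrices $\bar A_i$ does not give one either, because their common invariant subspaces can disappear under arbitrarily small perturbations.
\end{Remark}

\section{Main results: continuity and minimax rates}
\label{sect:main}
We start with the effect of white measurement noise. Let $\zeta$ be an i.i.d.\ process with mean zero and covariance $\delta I$, independent of $(v,\mu)$. Let $X(\delta)$ be the error covariance of the projection of $\hat x(t)$ on the variables $z_w^{y+\zeta}(t)$, $w\in\Sigma^+$. Since $x(t)-\hat x(t)$ is orthogonal to $\hat x(t)$ and to these variables, the corresponding error covariance for $x(t)$ is $D+X(\delta)$.

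\begin{Proposition}[Measurement noise]
\label{prop:noise}
For all $\cS\in\cC$ and $\delta\in[0,1]$, we have $\|X(\delta)\|\lesssim\delta^{\beta}$.
\end{Proposition}

General perturbations can be reduced to this one.

\begin{Theorem}[Continuity in the covariances]
\label{th:cov}
For all $\cS,\cS'\in\cC$,
\[
d(\cS,\cS')\lesssim\Big(\max_{|w|\le4n^2}\|\Lambda_w-\Lambda'_w\|\Big)^{2^{-n}}.
\]
\end{Theorem}

\begin{Theorem}[Continuity in the matrices]
\label{th:mat}
Let $\cS,\cS'\in\cC$ have the same noise dimension. Let $\theta$ be the Euclidean distance between $(\{A_i\},B,C)$ and $(\{A_i'\},B',C')$. Then $d(\cS,\cS')\lesssim\theta^{2^{1-n}}$.
\end{Theorem}

The proofs of these three statements are in Appendix~\ref{app:cont}. In the next statements, $\kappa_0$ is a constant depending on $n,n_y,a$ and the law of $\mu(t)$.

\begin{Theorem}[Sharpness]
\label{th:sharp}
If $n_\mu\ge2$ and $\kappa\ge\kappa_0$, then the exponents in Theorems~\ref{th:cov} and~\ref{th:mat} cannot be increased, even on $\cG$.
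\end{Theorem}

We can now state the main result of the paper.

\begin{Theorem}[Minimax rates]
\label{th:minimax}
Let $n_\mu\ge2$ and $\kappa\ge\kappa_0$. For all sufficiently large $N$,
\begin{gather}
\frac{N^{-1/2^n}}{\log N}\ \lesssim\ \mathcal E_N(\cG)\ \lesssim\ \Big(\frac{\log N}{N}\Big)^{1/2^n},\label{eq:rateG}\\
\mathcal E_N(\cP)\ \asymp\ N^{-1/2^{n+1}}.\label{eq:rateP}
\end{gather}
The lower bounds hold for each of the two terms of $d$ separately. They also hold on the subclasses of systems whose innovation form is stably invertible. The upper bounds hold for every $n_\mu$ and $\kappa$.
\end{Theorem}

The upper bounds are proved in Appendix~\ref{app:upper}. Theorem~\ref{th:sharp} and the lower bounds are proved in Appendix~\ref{app:lower}. The rates are attained by the following two procedures, for which no computational efficiency is claimed.

\begin{Algorithm}[Covariance matching, for $\cP$]
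\label{alg:cov}
Compute the sample means $\hat\Lambda_w$ of $y(t)z^y_w(t)^T$ for $|w|\le4n^2$. Fix a countable list of systems in $\cP$ whose covariances are dense among those of $\cP$. Select the first system which minimizes $\max_w\|\Lambda_w-\hat\Lambda_w\|$ up to $1/N$, and return its innovation form.
\end{Algorithm}

For $\ell\ge1$, let $\mathsf P^\ell_\cS$ be the law of $(\mu(1),\dots,\mu(2\ell),y(\ell+1),\dots,y(2\ell))$ when \eqref{eq:sys} is started from $x(1)=0$. Let $\cS^+$ be the system $\cS$ with independent Gaussian noise of covariance $N^{-1}I$ added to its output.

\begin{Algorithm}[Block selection, for $\cG$]
\label{alg:gauss}
Let $m=\lceil c\log N\rceil$, with $c$ large, and $\ell=\lfloor N/(2m)\rfloor$.
\begin{enumerate}
\item Add independent Gaussian noise of covariance $N^{-1}I$ to the outputs.
\item Cut the data into $m$ blocks of length $2\ell$, and discard the first $\ell$ outputs of each block.
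\item Choose an $N^{-4}$-net $\cS_1,\dots,\cS_q$ of the matrices of $\cG$, with $B$ square and $q=N^{O(1)}$.
\item Apply minimum distance selection \cite[Chapter 6]{DL} to the blocks and the laws $\mathsf P^\ell_{\cS_j^+}$. Return the innovation form of the selected $\cS_j$.
\end{enumerate}
\end{Algorithm}

One might hope that a good predictor can be learned even when the innovation form cannot. For a square-summable family of matrices $h=(h_w)_{w\in\Sigma^+}$, define the \emph{excess prediction error}
\[
\mathcal L_\cS(h)=E\Big\|y(t)-\sum_wh_wz_w^y(t)\Big\|^2-\tr R .
\]
This covers every mean-square stable predictor of the form $\xi(t+1)=\sum_i(\tilde A_i\xi(t)+\tilde K_iy(t))\mu_i(t)$, $\hat y(t)=\tilde C\xi(t)$, of any dimension.

\begin{Corollary}[Prediction]
\label{cor:pred}
Under the assumptions of Theorem~\ref{th:minimax}, the lower bounds in \eqref{eq:rateG} and \eqref{eq:rateP} also hold for $\inf_{\hat h}\sup_\cS E[\mathcal L_\cS(\hat h)]$, where $\hat h$ is computed from $N$ samples.
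\end{Corollary}

\begin{Remark}[Where the difficulty lies]
On $\cP$, Algorithm~\ref{alg:cov} recovers $A_i$ and $C$, up to a change of basis, at the rate $N^{-1/2}$ (Lemma~\ref{lem:hk}). The slow rates concern $\hat K_i$ and $R$. They are worst-case rates, and the systems which attain them approach the boundary of stable invertibility as $N$ grows. If both systems in Theorem~\ref{th:cov} have independent white measurement noise of covariance $\tau I$, $0<\tau\le1$, its proof gives a Lipschitz bound with constant $O(1/\tau)$.
\end{Remark}

\section{Examples}
\label{sect:examp}
Both examples are cascades of first-order filters. Let $\lambda_1,\dots,\lambda_n\in\mathbb R^{n_\mu}$ be unit vectors and $\gamma_j(t)=\lambda_j^T\mu(t)$. Starting from a scalar standard Gaussian noise $s_n=v$, define
\begin{equation}
\label{eq:cascade}
s_{j-1}(t)=s_j(t)-\gamma_j(t-1)s_j(t-1),\qquad y=s_0+\zeta,
\end{equation}
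where $\zeta$ is an independent i.i.d.\ noise with mean zero and variance $\delta$. Let $\mathbf 1$ be the vector of ones, $J$ the lower triangular matrix of ones, and $\Theta_i=\diag(\lambda_{1,i},\dots,\lambda_{n,i})$. With the state $x_j=s_j-s_{j-1}$, the system for $\delta=0$ has the matrices
\begin{equation}
\label{eq:cascmat}
A_i=\Theta_i(J-\mathbf 1\mathbf 1^T),\qquad K_i=\Theta_i\mathbf 1,\qquad C=-\mathbf 1^T,\qquad F=1,\qquad A_i-K_iC=\Theta_iJ.
\end{equation}
For general $\delta$ the noise matrices are $[K_i\ \ 0]$ and $[1\ \ \sqrt\delta]$. We call this system $\cS_\delta$ and its innovation variance $R_\delta$.

\begin{Example}[A closed formula]
Take $n_\mu=n$ and let $\lambda_j$ be the $j$th coordinate vector. By the last assertion of Lemma~\ref{lem:ric}, the error covariance of the state is a diagonal matrix $X$, and $R_\delta=1+\delta+\tr X$. For $p_j=(\delta+X_{11}+\dots+X_{jj})/R_\delta$, the equation $X=\Ric_\delta(X)$ reads $p_j^2=p_{j-1}$. Since $p_0=\delta/R_\delta$ and $p_n=1-1/R_\delta$, we obtain
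\[
\Big(1-\frac1{R_\delta}\Big)^{2^n}=\frac{\delta}{R_\delta}.
\]
Thus $R_0=1$, and measurement noise of variance $2^{1-2^n}$ doubles the innovation variance. For $n=6$ this variance is about $10^{-19}$. For comparison, if all $\gamma_j$ equal $1$, the system is time-invariant, and Kolmogorov's formula gives, as $\delta\to0$,
\[
\log R_\delta=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+\delta|1-e^{\mathrm i\omega}|^{-2n}\big)\,d\omega\asymp\delta^{1/(2n)}.
\]
\end{Example}

\begin{Example}[Two scheduling components]
\label{ex:two}
Take $\lambda_j=(\cos\alpha_j,\sin\alpha_j,0,\dots,0)^T$, with distinct $\alpha_j\in(0,\pi/2)$ such that $E|\gamma_j(t)|<1$. The last condition excludes at most two angles. Indeed, it fails only if $\gamma_j(t)^2=1$ almost surely. If this held for three angles, the matrix $(\mu_i(t)\mu_k(t))_{i,k\le2}$, which has rank at most one, would be the identity. Lemma~\ref{lem:ex} shows that $R_\delta-1\asymp\delta^{\beta}$ for small $\delta$. All our lower bounds come from this family.
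\end{Example}

\section{Conclusion}
For bounded i.i.d.\ scheduling, the minimal innovation form depends continuously on the output covariances, uniformly on $\cC$ and without any invertibility margin. This completes, in that setting, the well-posedness argument of \cite{RPB}. However, each additional state halves the optimal H\"older exponent and the exponent of the minimax rate. Hence minimality and stable invertibility alone cannot give a uniform $N^{-1/2}$ guarantee for any algorithm. The logarithmic gap in \eqref{eq:rateG}, dependent scheduling, and efficient algorithms attaining the Gaussian rate are left open.

\appendix
\section{Technical lemmas}

\begin{Lemma}[Riccati equation]
\label{lem:ric}
For $X\ge0$ put $\Omega=CXC^T+R+\delta I$, $W_i=\bar A_iXC^T-\delta\hat K_i$, and
\begin{align}
\Ric_\delta(X)&=\sum_i\min_{L_i}\Big[(A_i-L_iC)X(A_i-L_iC)^T+(\hat K_i-L_i)R(\hat K_i-L_i)^T+\delta L_iL_i^T\Big]\label{eq:ricmin}\\
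&=\Phi(X)+\delta\sum_i\hat K_i\hat K_i^T-\sum_iW_i\Omega^{-1}W_i^T .\label{eq:ric}
\end{align}
Then $X(\delta)=\Ric_\delta(X(\delta))$. Moreover, if $0\le X\le\hat P$ and $X\le\Ric_\delta(X)$, then $X\le X(\delta)$.

If $F=I$, the same holds with $(\hat x,\hat P,\hat K_i,R)$ replaced everywhere by $(x,P,K_i,I)$.
\end{Lemma}
\begin{proof}
The two expressions agree by completing the square, and \eqref{eq:ricmin} shows that $\Ric_\delta$ is monotone.

Let $H_l(t)$ be spanned by the components of $z_w^{y+\zeta}(t)$, $1\le|w|\le l$. Let $H_l^0(t)$ be spanned by $H_l(t)$ and $y(t)+\zeta(t)$. The vector $\mu(t)$ has orthonormal components and is independent of all the other variables at time $t$. Hence $H_{l+1}(t+1)$ is the orthogonal sum of the spaces $\mu_i(t)H_l^0(t)$. To project $\hat x(t+1)$ on it, one therefore projects each $A_i\hat x(t)+\hat K_ie(t)$ on $H_l^0(t)$. The same decomposition, applied to \eqref{eq:sys} with $\delta=0$ and $l=\infty$, gives \eqref{eq:innov}.

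Let $\tilde x$ be the error of projecting $\hat x(t)$ on $H_l(t)$, and let $X_l$ be its covariance. The $i$th error at the next step is $(A_i-L_iC)\tilde x+(\hat K_i-L_i)e(t)-L_i\zeta(t)$, with the optimal $L_i$. Its three terms are uncorrelated. Thus $X_0=\hat P$ and $X_{l+1}=\Ric_\delta(X_l)$, while $X_l\to X(\delta)$. Both claims follow, by continuity and by monotonicity. If $F=I$, the argument applies to $x$ and $v$ without change.
\end{proof}

The next lemma is the source of the exponent $2^{-n}$.

\begin{Lemma}[Uniform error bound]
\label{lem:core}
Let $\Psi(Z)=\sum_iN_iZN_i^T$, where the $N_i$ are $n\times n$ matrices, $\sum_i\|N_i\|^2\le b$ and $\rho(\Psi)\le1$. Let $\delta\in[0,1]$, and let $Z\ge0$ satisfy
\begin{equation}
\label{eq:core}
Z+b^{-1}Z^2\le\Psi(Z)+b\delta I .
\end{equation}
Then $\|Z\|\le c(n,b)\,\delta^{2^{-n}}$.
\end{Lemma}
\begin{proof}
Let $\Psi^*(Y)=\sum_iN_i^TYN_i$. For $0<s<1$, the matrix $Y=\sum_{k\ge0}s^k\Psi^{*k}(I)$ is positive definite and satisfies $\Psi^*(Y)\le Y/s$. Let $\nu_1\ge\dots\ge\nu_n$ be its eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_n$. Put $\Pi_0=0$ and
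\[
\Pi_j=\sum_{k\le j}u_ku_k^T,\qquad Y_j=\sum_k\min(\nu_k/\nu_j,1)\,u_ku_k^T .
\]
Then $\Pi_j\le Y_j\le I$. Also $Y_j\le Y/\nu_j$, so $\Psi^*(Y_j)\le Y/(s\nu_j)$. On the range of $I-\Pi_{j-1}$, the matrices $Y/\nu_j$ and $Y_j$ coincide. Let $s\to1$ along a subsequence on which all $u_k$ and $Y_j$ converge. With $\Delta_j=\Psi^*(Y_j)-Y_j$, the limits satisfy
\[
\Pi_j\le Y_j\le I,\qquad (I-\Pi_{j-1})\Delta_j(I-\Pi_{j-1})\le0,\qquad\|\Delta_j\|\le b+n .
\]

Put $\varepsilon_j=\|Z\Pi_j\|$. For $\Pi=\Pi_{j-1}$ we have $Z=(I-\Pi)Z(I-\Pi)+Z\Pi+\Pi Z(I-\Pi)$. Hence $\langle\Delta_j,Z\rangle\le2(b+n)\varepsilon_{j-1}$. Pairing \eqref{eq:core} with $Y_j$ gives
\[
b^{-1}\varepsilon_j^2\le b^{-1}\langle Y_j,Z^2\rangle\le2(b+n)\varepsilon_{j-1}+nb\delta .
\]
Since $\varepsilon_0=0$, induction gives $\varepsilon_j\le c(n,b)\delta^{2^{-j}}$. Finally, $\varepsilon_n=\|Z\|$.
\end{proof}

\begin{Lemma}[Finitely many words suffice]
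\label{lem:finite}
Let $\cS,\cS'\in\cC$, and let $\Xi_w$ be either $\Lambda_w-\Lambda_w'$ or $M_w-M_w'$. Then
\[
\sum_{k\ge1}\Big(\sum_{|w|=k}\|\Xi_w\|^2\Big)^{1/2}\lesssim\max_{1\le|w|\le4n^2}\|\Xi_w\| .
\]
\end{Lemma}
\begin{proof}
Write $\Xi_{iw}=\check C\check A_w\check B_i$ with $\check A_i=A_i\oplus A_i'$. The map $\Psi(Z)=\sum_i\check A_iZ\check A_i^T$ acts on a space of dimension $4n^2$. It satisfies $\Psi(I)\le a^2I$, so $\rho(\Psi)\le a^2$. Put
\[
q_k=\sum_{|w|=k+1}\|\Xi_w\|^2=\tr\check C\,\Psi^k\Big(\sum_i\check B_i\check B_i^T\Big)\check C^T .
\]
By the Cayley--Hamilton theorem, $\sum_kq_kz^k=p(z)/\det(\mathrm{id}-z\Psi)$ with $\deg p<4n^2$. The coefficients of $p$ are $O(\max_{k<4n^2}q_k)$. On the circle $|z|=1/a$, the denominator has modulus at least $(1-a)^{4n^2}$. Cauchy's estimate gives $q_k\lesssim a^k\max_{j<4n^2}q_j$.
\end{proof}

\begin{Lemma}[Ho--Kalman alignment]
\label{lem:hk}
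Let $\cS,\cS'\in\cP$ satisfy $\|\Lambda_w-\Lambda'_w\|\le\theta$ for $|w|\le2n$, with $\theta$ small enough. Then there is a matrix $T$ with $T,T^{-1}=O(1)$ such that $TA_i'T^{-1}=A_i+O(\theta)$ and $C'T^{-1}=C+O(\theta)$.
\end{Lemma}
\begin{proof}
We have $\mathcal H=\cO\cR$, where $\cO$ has the block rows $CA_u$ and $\cR$ has the block columns $A_uG_i$, $|u|<n$. Both factors are bounded, so by uniform minimality they have rank $n$ and bounded pseudoinverses. Put $T=\cO^\dagger\cO'$. From $\cO'\cR'=\cO\cR+O(\theta)$ we get $T\cR'=\cR+O(\theta)$. Hence $T^{-1}$ is bounded and $\cO'=\cO T+O(\theta)$. Similarly, $\cO'A_i'\cR'=\cO A_i\cR+O(\theta)$ gives $TA_i'=A_iT+O(\theta)$.
\end{proof}

\section{Proofs of the continuity results}
\label{app:cont}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
\emph{Step 1: reduction to $\rho(\Phi)\le1$.} We have $\hat P=\sum_i(A_i\hat PA_i^T+\hat K_iR\hat K_i^T)$. So the range of $\hat P$ is invariant under the $A_i$ and contains the ranges of the $\hat K_i$. Restricting \eqref{eq:innov} to this range, in an orthonormal basis, preserves all bounds and does not increase the dimension. We may thus assume $\hat P>0$, the case $\hat P=0$ being trivial.

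By the Perron--Frobenius theorem for cones, $\Phi(X_*)=\rho(\Phi)X_*$ for some nonzero $X_*\ge0$. Suppose $\rho(\Phi)>1$. For small $s>0$ we have $sX_*\le\hat P$, and \eqref{eq:ric} gives
\[
\Ric_0(sX_*)\ge\rho(\Phi)\big(s-O(s^2)\big)X_*\ge sX_*.
\]
Lemma~\ref{lem:ric} yields $X(0)\ge sX_*$. But $X(0)=0$ by the definition of $\hat x$. Hence $\rho(\Phi)\le1$.

\emph{Step 2: reduction to Lemma~\ref{lem:core}.} Let $X=X(\delta)\le P$ and $Q=\Phi(XC^TCX)$. The matrices $\Omega$, $\Omega^{-1}$ and $W_i$ are bounded, and $\sum_iW_iW_i^T\ge Q/2-\delta^2\sum_i\hat K_i\hat K_i^T$. So $X=\Ric_\delta(X)$ implies
\begin{equation}
\label{eq:first}
X\le\Phi(X)-c_1Q+O(\delta)I .
\end{equation}
Next, apply $X=\Ric_\delta(X)$ to a unit vector $\varphi$, and use $\bar A_i=A_i-\hat K_iC$:
\[
X\varphi=\sum_iA_iX\bar A_i^T\varphi-\sum_i(\hat K_i+W_i\Omega^{-1})CX\bar A_i^T\varphi+O(\delta).
\]
Since $\sum_iA_iA_i^T\le a^2I$, it follows that
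\[
\|X\varphi\|\le a\big(\varphi^T\Phi(X^2)\varphi\big)^{1/2}+O\big((\varphi^TQ\varphi)^{1/2}+\delta\big).
\]
Using $(ap+q)^2\le ap^2+q^2/(1-a)$, we get
\begin{equation}
\label{eq:second}
X^2\le a\Phi(X^2)+c_2Q+O(\delta)I .
\end{equation}
Add $c_3=c_1/c_2$ times \eqref{eq:second} to \eqref{eq:first}. For $Z=X+ac_3X^2$ this gives
\[
Z+(1-a)c_3X^2\le\Phi(Z)+O(\delta)I .
\]
As $X$ is bounded and commutes with $Z$, we have $Z^2\le c_4X^2$. Lemma~\ref{lem:core} now gives $\|X\|\le\|Z\|\lesssim\delta^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}]
Let $\cT$ be the covariance operator of $(z_w^y(t))_{w\in\Sigma^+}$ on $\ell^2(\Sigma^+;\mathbb R^{n_y})$. By Assumption~\ref{ass}, its block $(w,uw)$ is $\Lambda_u$, and a block vanishes if neither index is a suffix of the other. By the Cauchy--Schwarz inequality, for each $k$,
\[
\Big|\sum_w\sum_{|u|=k}h_w^T\Lambda_uh_{uw}\Big|\le\Big(\sum_{|u|=k}\|\Lambda_u\|^2\Big)^{1/2}\|h\|^2 .
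\]
So $\cT$ is bounded. The same estimate applies to $\Lambda_u-\Lambda'_u$. Adding the noise $\zeta$ replaces $\cT$ by $\cT+\delta I$.

Let $\chi=(\chi_u)_{|u|\le4n^2}$ be a unit vector with blocks in $\mathbb R^{n_y}$, and put $\varphi=\sum_uA_u^TC^T\chi_u$. The covariance of $z_w^y(t)$ with $\varphi^Tx(t)$ is $g_w=\sum_u\Lambda_{wu}^T\chi_u$. Define $\varphi'$ and $g'$ from $\cS'$ in the same way. By Lemma~\ref{lem:finite},
\[
\|\cT-\cT'\|_2\le\delta,\qquad\|g-g'\|\le\delta,\qquad\text{where }\ \delta=c\max_{|w|\le4n^2}\|\Lambda_w-\Lambda_w'\| .
\]
If $\delta=0$, all covariances agree and $d=0$. Since $d$ is bounded, we may assume $0<\delta\le1$.

The variance of the projection of $\varphi^Tx(t)$ on the noisy past is
\[
\varphi^T(\hat P-X(\delta))\varphi=\max_h\big[2\langle g,h\rangle-\langle h,(\cT+\delta I)h\rangle\big].
\]
At the maximizer $h$ this value equals $\langle h,(\cT+\delta I)h\rangle$, so $\delta\|h\|^2\lesssim1$. Using the same $h$ for $\cS'$, and then Proposition~\ref{prop:noise}, we obtain
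\[
\varphi'^T\hat P'\varphi'\ge2\langle g',h\rangle-\langle h,\cT'h\rangle
\ge\varphi^T(\hat P-X(\delta))\varphi-2\delta\|h\|
\ge\varphi^T\hat P\varphi-O(\delta^\beta).
\]
Exchange the two systems and polarize in $\chi$. This gives $CA_w\hat PC^T-C'A'_w\hat P'C'^T=O(\delta^\beta)$ for $|w|\le4n^2$. By \eqref{eq:cov} and \eqref{eq:innov},
\[
R=\Lambda_\epsilon-C\hat PC^T,\qquad M_wR=\Lambda_w-CA_w\hat PC^T\quad(w\in\Sigma^+).
\]
So $R-R'$ and $M_w-M_w'$, $1\le|w|\le4n^2$, are $O(\delta^\beta)$. Lemma~\ref{lem:finite} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mat}]
Let $\cS(s)$ be the system whose matrices move along a straight line at unit speed, with $\cS(0)=\cS$ and $\cS(\theta)=\cS'$. Put $a'=(1+a)/2$. There is a constant $s_0\in(0,1]$ such that $\cS(s)\in\cC(a',2\kappa)$ for $0\le s\le s_0$. We may assume $0<\theta\le s_0/2$.

Drive all these systems by the same $v$ and $\mu$. Denote their states, outputs and error covariances by $x_s$, $y_s$ and $D_s$. For a unit vector $\varphi$ and $h\in\ell^2(\Sigma^+;\mathbb R^{n_y})$, put
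\[
f_h(s)=E\Big[\Big(\varphi^Tx_s(t)-\sum_wh_w^Tz_w^{y_s}(t)\Big)^2\Big],\qquad f(s)=\inf_hf_h(s)=\varphi^TD_s\varphi .
\]
We have $y_s(t)=\sum_um_u(s)z_u^v(t)$, where $m_\epsilon=F$ and $m_{iw}=CA_wK_i$ are evaluated at $s$. The components of the $z_u^v(t)$ are orthonormal. By the product rule, the family $(m_u(s))_{|u|=k}$ and its first two derivatives have $\ell^2$ norm $O((k+1)^2a'^k)$. The same holds for the coefficients of $x_s$. For fixed $k$, the $L^2$ norm of $\sum_w\sum_{|u|=k}h_w^Tm_uz_{uw}^v(t)$ is at most $\|h\|\,\|(m_u)_{|u|=k}\|$. Summing over $k$, we find
\begin{equation}
\label{eq:fpp}
|f_h''(s)|\lesssim1+\|h\|^2\qquad(0\le s\le s_0).
\end{equation}

Fix $0<s\le s_0/2$, and let $h$ minimize $f_h(s)+s^2\|h\|^2$. This is the estimation problem for $\cS(s)$ with measurement noise of covariance $s^2I$. By Proposition~\ref{prop:noise}, the minimum is at most $f(s)+O(s^{2\beta})$. Since $f_h(s)\ge f(s)$, we also have $s^2\|h\|^2\lesssim s^{2\beta}$. Then \eqref{eq:fpp} gives
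\[
f(0)+f(2s)\le f_h(0)+f_h(2s)\le2f_h(s)+O\big(s^2(1+\|h\|^2)\big)\le2f(s)+O(s^{2\beta}).
\]
For the difference quotient $q(s)=(f(s)-f(0))/s$, this says $q(s)\ge q(2s)-O(s^{2\beta-1})$. Iterate from $s=\theta$ until the argument lies in $(s_0/2,s_0]$, where $q$ is bounded. Since $n\ge2$, we have $2\beta<1$, and the errors form a decreasing geometric series. Hence $f(\theta)-f(0)\ge-O(\theta^{2\beta})$.

Exchanging the two systems gives $\|D-D'\|\lesssim\theta^{2\beta}$. The theorem follows from \eqref{eq:innov} and Lemma~\ref{lem:finite}.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{th:minimax}}
\label{app:upper}

\begin{proof}[Proof of the upper bound in \eqref{eq:rateP}]
Let $\cS\in\cP$. By contractivity and the moment bound, $y(t)$ is bounded in $L^4$. Resetting the state to zero at time $t-k$ changes $y(t)$ by $O(a^k)$ in $L^4$. So for $|w|\le4n^2$, the matrix $y(t)z^y_w(t)^T$ is within $O(a^k)$ in $L^2$ of a function of $(v(s),\mu(s))_{t-k\le s\le t}$. Its autocovariance at lag $k$ is therefore $O(a^k)$, and
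\begin{equation}
\label{eq:samplecov}
E\max_{|w|\le4n^2}\|\hat\Lambda_w-\Lambda_w\|^2\lesssim1/N .
\end{equation}
The system selected by Algorithm~\ref{alg:cov} has covariances within $2\max_w\|\hat\Lambda_w-\Lambda_w\|+1/N$ of the true ones. Theorem~\ref{th:cov} and Jensen's inequality give $E[d]\lesssim N^{-\beta/2}$.
\end{proof}

For the Gaussian case we use \cite[Theorem 1.1]{DMR}. It states that for positive definite $\Gamma,\Gamma'$ of any size, with $\varrho=\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I\|$,
\begin{equation}
\label{eq:dmr}
\tfrac1{100}\min(1,\varrho)\le\TV\big(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma')\big)\le\tfrac32\varrho .
\end{equation}

\begin{Proposition}[Indistinguishable Gaussian systems]
\label{prop:tv}
If $\cS,\cS'\in\cG$ and $\TV(\mathsf P^\ell_\cS,\mathsf P^\ell_{\cS'})\le1/400$, then $d(\cS,\cS')\lesssim\ell^{-\beta}$.
\end{Proposition}
\begin{proof}
We may assume that $\ell$ is large. We shall construct systems $\tilde\cS,\tilde\cS'$ whose matrices are within $O(\ell^{-1/2})$ of each other, and whose covariances are within $O(1/\ell)$ of those of $\cS$ and $\cS'$ respectively.

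\emph{Step 1: alignment.} The proof of \eqref{eq:samplecov} applies to the sample covariances of one block, since the zero initial state contributes only $O(a^\ell)$. Under each of the two laws, they are thus within $O(\ell^{-1/2})$ of the true covariances with probability at least $3/4$. These two events intersect, because $\TV<1/2$. So Lemma~\ref{lem:hk} applies. After a bounded change of basis in $\cS'$,
\[
A_i'=A_i+O(\ell^{-1/2}),\qquad C'=C+O(\ell^{-1/2}).
\]
In particular, $\cS'$ is still contractive, with the constant $a'=(1+a)/2$.

\emph{Step 2: conditional Kalman filters.} For $\ell<t\le2\ell$, let $\bar x(t)=E[x(t)\mid\mu,y(\ell+1),\dots,y(t-1)]$. Let $P_t$ and $\bar P_t$ be the covariances of $x(t)$ and $\bar x(t)$ given $\mu$. Define $F_t$, lower triangular with positive diagonal, and $K_{i,t}$ by
\begin{equation}
\label{eq:kalman}
F_tF_t^T=C(P_t-\bar P_t)C^T+FF^T,\qquad K_{i,t}F_t^T=A_i(P_t-\bar P_t)C^T+K_iF^T .
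\end{equation}
Stack $K_{1,t},\dots,K_{n_\mu,t},F_t$ into $B_t$. All these matrices are bounded, by contractivity and $FF^T\ge\kappa^{-1}I$. They depend only on $\mu(s)$, $s<t$. The Kalman filter reads
\[
\bar x(t+1)=\sum_i\big(A_i\bar x(t)+K_{i,t}\omega(t)\big)\mu_i(t),\qquad y(t)=C\bar x(t)+F_t\omega(t),\qquad\bar x(\ell+1)=0,
\]
where, given $\mu$, the $\omega(t)$ are independent standard Gaussian vectors.

Let $V$ be the matrix of the map from $\omega$ to $y$ on the block. It is the Cholesky factor of the conditional covariance $\Gamma$ of the outputs. By contractivity, $\|V\|_2^2=\|\Gamma\|_2\lesssim1$. Define $B_t'$, $V'$ and $\Gamma'$ likewise.

The two laws have the same $\mu$-marginal. By Markov's inequality, the conditional laws are at distance at most $1/200$ with probability at least $1/2$. On this event, \eqref{eq:dmr} shows that $U=V^{-1}V'$ satisfies $\|UU^T-I\|\le1/2$. The matrix $U$ is triangular with positive diagonal, and $U_{jj}\ge1+\log U_{jj}$. So if $\nu_j$ are the eigenvalues of $UU^T$,
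\[
\|U-I\|^2\le\sum_j(\nu_j-1-\log\nu_j)\le\sum_j(\nu_j-1)^2\le1/4 .
\]
Hence $\|V-V'\|^2\le c_1$ with probability at least $1/2$, where $c_1$ does not depend on $\ell$.

\emph{Step 3: stopping and averaging.} From now on, $\ell<t\le2\ell-n$. Let $b_t$ be the sum of the squared norms of the blocks $(t,t),\dots,(t+n,t)$ of $V-V'$. It is bounded and depends only on $\mu(s)$, $s<t+n$. Let $\cO$ be as in Lemma~\ref{lem:hk}. By Assumption~\ref{ass}, uniform minimality and Step~1,
\begin{equation}
\label{eq:bt}
E[b_t\mid\mu(s),s<t]=\|F_t-F_t'\|^2+\sum_i\|\cO K_{i,t}-\cO'K'_{i,t}\|^2\ge c_2\|B_t-B_t'\|^2-O(1/\ell).
\end{equation}
Let $I_t$ be the indicator of the event $\sum_{\ell<s\le t-n}b_s\le c_1$. It is nonincreasing in $t$ and depends only on $\mu(s)$, $s<t$. We always have $\sum_tI_tb_t\le c_1+n\max_tb_t\lesssim1$. By Step~2, all $I_t$ equal $1$ with probability at least $1/2$, so $E\sum_tI_t\ge(\ell-n)/2$. Define
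\[
\Av[Y_t]=\frac{E\sum_tI_tY_t}{E\sum_tI_t}.
\]
Then \eqref{eq:bt} gives $\Av\|B_t-B'_t\|^2\lesssim1/\ell$. Choose constant matrices $\tilde B,\tilde B'$ with
\[
\begin{bmatrix}\tilde B\\ \tilde B'\end{bmatrix}\begin{bmatrix}\tilde B\\ \tilde B'\end{bmatrix}^T
=\Av\left[\begin{bmatrix}B_t\\ B_t'\end{bmatrix}\begin{bmatrix}B_t\\ B_t'\end{bmatrix}^T\right].
\]
Let $\tilde\cS$ and $\tilde\cS'$ have the matrices $(\{A_i\},\tilde B,C)$ and $(\{A_i'\},\tilde B',C')$. Since $F_tF_t^T\ge FF^T$, and likewise for $\cS'$, both belong to $\cC(a',O(1))$. Moreover, $\|\tilde B-\tilde B'\|^2=\Av\|B_t-B_t'\|^2\lesssim1/\ell$. Theorem~\ref{th:mat} gives $d(\tilde\cS,\tilde\cS')\lesssim\ell^{-\beta}$.

\emph{Step 4: covariances of $\tilde\cS$.} Since $I_t$ is nonincreasing, the sums defining $\Av[P_{t+1}-P_t]$ and $\Av[\bar P_{t+1}-\bar P_t]$ telescope. Both averages are therefore $O(1/\ell)$. Since $\mu(t)$ is independent of $(I_t,P_t,\bar P_t,B_t)$,
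\[
\Av[P_{t+1}]=\sum_i\big(A_i\Av[P_t]A_i^T+K_iK_i^T\big),\qquad
\Av[\bar P_{t+1}]=\sum_i\big(A_i\Av[\bar P_t]A_i^T+\tilde K_i\tilde K_i^T\big).
\]
The map $Z\mapsto Z-\sum_iA_iZA_i^T$ has a bounded inverse. Hence $\Av[P_t]=P+O(1/\ell)$ and $\Av[\bar P_t]=\tilde P+O(1/\ell)$, where $\tilde P$ is the state covariance of $\tilde\cS$. Averaging \eqref{eq:kalman} and using \eqref{eq:cov}, we get
\[
\tilde\Lambda_\epsilon=\Lambda_\epsilon+O(1/\ell),\qquad\tilde G_i=G_i+O(1/\ell).
\]
Theorem~\ref{th:cov} gives $d(\cS,\tilde\cS)\lesssim\ell^{-\beta}$. The same holds for $\cS'$ and $\tilde\cS'$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:rateG}]
The law of a Gaussian system depends on $B$ only through $BB^T$. So we may take $B$ square, and the net of Algorithm~\ref{alg:gauss} exists. After the first step of the algorithm, the data come from $\cS^+$, and all conditional output covariance matrices are at least $N^{-1}I$.

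Resetting the state to zero at the start of each block changes the entries of the conditional covariance of the retained outputs by $O(a^\ell)$. By \eqref{eq:dmr}, it changes the law of the retained data by $O(N^2a^\ell)$, which is at most $1/N$ for large $N$. At this cost, we may treat the blocks as i.i.d.\ with law $\mathsf P=\mathsf P^\ell_{\cS^+}$.

Put $\mathsf P_j=\mathsf P^\ell_{\cS_j^+}$. By contractivity, the entries of $\Gamma$ are uniformly Lipschitz in the system matrices. So \eqref{eq:dmr} also gives $\min_j\TV(\mathsf P_j,\mathsf P)=O(N^{-2})$.

Minimum distance selection uses the at most $q^2$ sets on which one candidate density exceeds another. Let $\Delta$ be the largest deviation between empirical and true probability on these sets. By \cite[Theorem 6.3]{DL}, the selected index $k$ satisfies
\[
\TV(\mathsf P_k,\mathsf P)\le3\min_j\TV(\mathsf P_j,\mathsf P)+2\Delta .
\]
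By Hoeffding's inequality, $\Delta>10^{-3}$ has probability at most $2q^2\exp(-2m/10^6)$. This is at most $1/N$ if the constant in $m$ is large enough.

Outside this event, and for large $N$, Proposition~\ref{prop:tv} applies to $\cS_k^+$ and $\cS^+$, with $2\kappa$ in place of $\kappa$. It gives $d(\cS_k^+,\cS^+)\lesssim\ell^{-\beta}$. By Theorem~\ref{th:cov}, both $d(\cS,\cS^+)$ and $d(\cS_k,\cS_k^+)$ are $O(N^{-\beta})$. As $d$ is bounded and $\ell\asymp N/\log N$, the claim follows.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}
In this appendix $\cS_\delta$ is the system of Example~\ref{ex:two}. If $n_y>1$, we append independent standard white outputs, which changes none of the arguments.

\begin{Lemma}[Properties of the cascade]
\label{lem:ex}
Let $\kappa\ge\kappa_0$, $\delta\le1$ and $E[\zeta(t)^4]\le4$. After a fixed change of basis, $\cS_\delta\in\cP$. For $\delta>0$, its innovation form is stably invertible. Moreover, $R_0=1$, and $R_\delta-1\asymp\delta^\beta$ for small $\delta$.
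\end{Lemma}
\begin{proof}
\emph{Step 1: membership in $\cP$.} The matrices $A_i$ in \eqref{eq:cascmat} are strictly upper triangular, and $\mu$ is bounded. So a diagonal change of basis gives contractivity. The superdiagonal entries of $A_1$ and the first entry of $C$ are nonzero. The last entries of $K_1$ and $G_1$ both equal $\cos\alpha_n\ne0$. Hence $(C,A_1)$ is observable, and $(A_1,K_1)$ and $(A_1,G_1)$ are reachable. Therefore $P>0$, and $\mathcal H$, which does not depend on $\delta$, has rank $n$. All the conditions of $\cP$ now hold if $\kappa_0$ is large. Below we use the original basis.

\emph{Step 2: upper bound.} The matrix $\sum_i\Theta_iJ\otimes\Theta_iJ$ is triangular with diagonal entries $\cos(\alpha_j-\alpha_k)$, so its spectral radius is $1$. By the last assertion of Lemma~\ref{lem:ric}, the error covariance $D$ of $\cS_0$ solves $D=\Ric_0(D)$ with $(K_i,1)$ in place of $(\hat K_i,R)$. Step~2 of the proof of Proposition~\ref{prop:noise} applies to this equation with $\delta=0$, and gives $D=0$. Thus $\cS_0$ is its own innovation form: $\hat P=P$, $\hat K_i=K_i$ and $R_0=1$. Consequently
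\[
R_\delta=1+\delta+CX(\delta)C^T,
\]
where $X(\delta)$ refers to $\cS_0$. Proposition~\ref{prop:noise} gives $R_\delta-1\lesssim\delta^\beta$.

\emph{Step 3: lower bound.} For each $j$ put
\[
N_j=\diag\big(\cos(\alpha_k-\alpha_j)\big)_{k}\,J,\qquad N_j^\perp=\diag\big(\sin(\alpha_k-\alpha_j)\big)_{k}\,J .
\]
This pair is a rotation of the pair $(\bar A_1,\bar A_2)$, so $\Phi(X)=N_jXN_j^T+N_j^\perp X(N_j^\perp)^T$. The lower triangular matrix $N_j$ has the diagonal entry $1$ only in position $j$. Hence $N_ju_j=u_j$ for a vector $u_j$ whose first nonzero entry is the $j$th, and equals $1$. With $b_j=N_j^\perp u_j$ we get
\begin{equation}
\label{eq:chain}
\Phi(u_ju_j^T)=u_ju_j^T+b_jb_j^T .
\end{equation}
The first $j$ entries of $b_j$ vanish. For $j<n$, its next entry is
\[
\frac{\sin(\alpha_{j+1}-\alpha_j)}{1-\cos(\alpha_{j+1}-\alpha_j)}\ne0 .
\]
Put $b_0=K_1$, whose first entry is nonzero. Then $b_{j-1},\dots,b_{n-1}$ is a basis of the vectors whose first $j-1$ entries vanish. So the right-hand side of \eqref{eq:chain} is at most $c\sum_{k\ge j}b_{k-1}b_{k-1}^T$.

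Let $X=\sum_j\xi_ju_ju_j^T$ with $0\le\xi_1\le\dots\le\xi_n$. Then $XC^TCX\le n\sum_j\xi_j^2(Cu_j)^2u_ju_j^T$, and therefore
\[
2\Phi(XC^TCX)\le c_1\sum_{k=1}^n\xi_k^2\,b_{k-1}b_{k-1}^T .
\]
Let $\delta\le1/4$ and $\xi_0=\delta/2$. Since $\Omega\ge1$, equations \eqref{eq:ric} and \eqref{eq:chain} give
\[
\Ric_\delta(X)\ge\Phi(X)+\xi_0b_0b_0^T-2\Phi(XC^TCX)\ge X+\sum_{k=1}^n(\xi_{k-1}-c_1\xi_k^2)\,b_{k-1}b_{k-1}^T .
\]
Choose $\xi_k=(\xi_{k-1}/c_1)^{1/2}$. For small $\delta$, this sequence is increasing, $\xi_n\asymp\delta^\beta$, and $X\le P$. Lemma~\ref{lem:ric} gives $X(\delta)\ge X$. As $Cu_n=-1$, we conclude that $R_\delta-1\ge\xi_n$.

\emph{Step 4: stable invertibility.} Let $\delta>0$. The innovation gains of $\cS_\delta$ are the minimizers $L_i$ in \eqref{eq:ricmin} at $X=X(\delta)$. If stable invertibility fails, there are $r\ge1$ and a nonzero $Y\ge0$ with $\sum_i(A_i-L_iC)^TY(A_i-L_iC)=rY$. Pairing $X=\Ric_\delta(X)$ with $Y$ gives
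\[
\delta\sum_iL_i^TYL_i\le(1-r)\langle Y,X\rangle\le0 .
\]
So $YL_i=0$, and $\sum_iA_i^TYA_i=rY$. This contradicts the stability of the system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Take $\zeta$ Gaussian. The covariances of $\cS_\delta$ and $\cS_0$ differ by $\delta$, and only in $\Lambda_\epsilon$. Their matrices differ by $\sqrt\delta$. By Lemma~\ref{lem:ex}, $d(\cS_\delta,\cS_0)\gtrsim\delta^\beta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:minimax} and of Corollary~\ref{cor:pred}]
We compare $\cS_\delta$ with $\cS_{\delta'}$, where $\delta'=\eta^2\delta$ and $\eta>0$ is a small constant. Both have stably invertible innovation forms.

\emph{Step 1: separation.} By Lemma~\ref{lem:ex}, $c_1\delta^\beta\le R_\delta-1\le c_2\delta^\beta$ for small $\delta$. So $R_\delta-R_{\delta'}\gtrsim\delta^\beta$ if $\eta$ is small. The output variance equals $R(1+\sum_wM_w^2)$, and it differs between the two systems by at most $\delta$. Hence their families $(M_w)$ are also at $\ell^2$ distance $\gtrsim\delta^\beta$.

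For a fixed predictor $h$, the mean-square prediction error is an increasing affine function of $\delta$. Its infimum over $h$ is $R_\delta$. Therefore, for every $h$ and small enough $\eta$,
\begin{align*}
(1-\eta)\mathcal L_{\cS_{\delta'}}(h)+\eta\mathcal L_{\cS_\delta}(h)
&\ge R_{\eta\delta}-(1-\eta)R_{\delta'}-\eta R_\delta\\
&\ge(c_1\eta^\beta-c_2\eta^{2\beta}-c_2\eta)\,\delta^\beta\gtrsim\delta^\beta .
\end{align*}
So for each loss under consideration, the losses of any decision under the two systems add up to at least $c\delta^\beta$. Integrating against the minimum of the two laws of the data, we see that one of the two expected losses is at least $\frac c2(1-\TV)\delta^\beta$. It remains to choose $\delta$ such that $\TV\le1/2$.

\emph{Step 2: bounded fourth moments.} Let $\delta=N^{-1/2}$. Let $\zeta(t)$ take each of the values $\pm(4N\delta)^{1/2}$ with probability $1/(8N)$, and the value $0$ otherwise. Its variance is $\delta$ and its fourth moment is $4$. For $\cS_{\delta'}$, use the noise $\eta\zeta$. With probability at least $3/4$ the two data sets coincide, so $\TV\le1/4$. This gives the lower bound $N^{-\beta/2}$.

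\emph{Step 3: Gaussian noise.} Reveal all of $\mu$ and the values $v(t)$, $t\le0$; this can only increase $\TV$. Given these variables, the vector of $N$ outputs is Gaussian, and its mean does not depend on $\delta$. By \eqref{eq:cascade}, its covariance is $VV^T+\delta I$. Here $V=V_1\cdots V_n$, and $V_j$ is lower bidiagonal with unit diagonal and $(V_j)_{t,t-1}=-\gamma_j(t-1)$.

Put $g_k(t)=(V^{-1})_{t,t-k}$. By Hadamard's inequality, the conditional Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\cS_0\,\|\,\cS_\delta)\le\tfrac12\log\det(I+\delta V^{-1}V^{-T})\le\tfrac12\sum_{t=1}^N\log\Big(1+\delta\sum_kg_k(t)^2\Big).
\]
Each $g_k(t)$ is a sum of at most $(k+1)^{n-1}$ products of $k$ factors $\gamma_j(s)$, taken at distinct times. With $\vartheta=\max_jE|\gamma_j(t)|<1$, this gives
\[
E[g_k(t)^2]\le(k+1)^{2n-2},\qquad E|g_k(t)|\le(k+1)^{n-1}\vartheta^k .
\]
Split the sum over $k$ at $k_0=\lceil c_3\log N\rceil$, with $c_3$ large. Use $\log(1+p+q^2)\le p+q$, valid for $p,q\ge0$. The expected divergence is then at most
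\[
N\delta(k_0+1)^{2n-1}+N\sum_{k>k_0}(k+1)^{n-1}\vartheta^k\lesssim N\delta(\log N)^{2n-1}+1/N .
\]
Take $\delta=c_4/(N(\log N)^{2n-1})$ with $c_4$ small. By Pinsker's inequality, for large $N$ the laws of the data under $\cS_\delta$ and $\cS_{\delta'}$ are each within $1/4$ of the law under $\cS_0$. So $\TV\le1/2$. Finally, $(2n-1)\beta\le1$, and hence $\delta^\beta\gtrsim N^{-\beta}/\log N$.
\end{proof}

\end{document}
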